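# Biometric Identification Systems That Must Recognize Every Enrolled User

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The known capacity regions of biometric identification systems with secret keys use an error probability that is averaged over the enrollment data. They allow a database to contain exponentially many users who are never recognized. We ask how much of the region of Yachongka and Yagi survives if, with high probability over enrollment, every user must be recognized reliably and all other constraints are kept. All alphabets are finite. We prove that the privacy-leakage rate must then be at least twice the identification rate. Next we consider identification channels that either have linearly independent rows or always reduce mutual information by at least one half. For these channels we give a single-letter characterization of the identification, chosen-key, generated-key, and storage rates under arbitrary enrollment noise, and of all five rates under noiseless enrollment. In the binary example of Yachongka and Yagi, the identification capacity falls from 0.459 to 0.221 bits per symbol. The general privacy trade-off under noisy enrollment remains open.

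## 1. Introduction

A *biometric identification system* (BIS) stores a description of each of about $2^{nR_I}$ users and later names a user from a fresh measurement. Its capacity was found in [1], and a storage constraint was added in [2]. Secret keys and privacy leakage were treated in [3], and noisy enrollment for a single user in [4]. Yachongka and Yagi [5] characterized the five-dimensional region of a noisy-enrollment BIS in which each user has a chosen key and a generated key that may be correlated.

The error criterion of [5] takes a maximum over users, but only after averaging over the enrollment data. Enrollment happens once, however. A user whose template is poor, or close to that of someone else, may fail on every visit. Such users are familiar in practice [6], and an average error probability $\delta$ permits $\delta 2^{nR_I}$ of them. It is natural to ask whether the theorem of [5] can be improved to exclude them. The expurgation argument of channel coding does not answer this question, because it amounts to refusing these users.

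Several works are close to this question. Birthday bounds on template length appear in [7], [8], and zero-error decoding of unexpurgated random codebooks is studied in [9]. Database alignment has a gap between exact and almost-exact recovery [10], [11], and bee identification also concerns the recovery of all identities [12]. Exclusion of bad enrollment sequences in single-user authentication is discussed in [13]. None of these works optimizes an enrollment encoder under storage, key, and privacy constraints with a guarantee for every user. To our knowledge, no capacity region is known for that problem.

In this paper, we exchange the maximum and the expectation in the error criterion of [5]. We obtain the following results.

- For all finite-alphabet sources and channels, the privacy-leakage rate is at least $2R_I$. The bound in [5] can be as small as $R_I$.
- Under the channel condition in the summary, we determine the region of the other four rates. If enrollment is also noiseless, we determine the whole region.
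- If the source and its enrolled measurement have a strictly positive joint law and the identification capacity is positive, the largest sum of the identification and key rates falls by at least a multiple of $\sqrt{R_I}$.
- For binary symmetric sources with noisy enrollment, we find the largest key rate and the least storage and leakage at which it is attained.

The converse plants one atypical user, or a pair of indistinguishable users, in the database. We borrow the use of a modified source that depends on the auxiliary variable from converses for source coding with a helper [14], [15], which refine [16]. The pair argument resembles symmetrization for arbitrarily varying channels [17]. The direct part uses the method of types [18], together with the key masking and bit sharing of [5].

The rest of the paper proceeds as follows. Sect. 2 describes the model, Sect. 3 states the main results, Sect. 4 evaluates them, and Sect. 5 concludes. The main proofs are in the Appendixes.

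## 2. Notation and System Model

Logarithms are to base 2, and $\|\cdot\|$ is the $\ell_1$ norm. We write $H_b$ and $D_b$ for the binary entropy and divergence, and $a*b=a(1-b)+(1-a)b$. The source is $P_X$, the enrollment channel is $P_{Y|X}$, and the identification channel is $P_{Z|X}$. We assume that $P_X$ and $P_Y$ are positive. For a distribution $q$ on $\mathcal Y$, put $d(q)=D(q\|P_Y)$.

The model is that of [5]. User $i\in[1:M_I]$ has a *record*
$$A_i=(X_i^n,Y_i^n,S_C(i)).$$
Here $(X_i^n,Y_i^n)\sim P_{XY}^n$, and the chosen key $S_C(i)$ is independent of this pair and uniform on $[1:M_C]$. The records are i.i.d., and their law is denoted by $\mu$.

In the *enrollment phase*, an encoder computes
$$(J(i),S_G(i))=e(Y_i^n,S_C(i)),$$
where $J(i)\in[1:M_J]$ is the helper data and $S_G(i)$ is the generated key. In the *identification phase*, the sequence $X_W^n$ of user $W$ passes through the memoryless channel $P_{Z|X}$ and gives $Z^n$. A decoder $\psi$ sees $Z^n$ and $\boldsymbol J=(J(1),\dots,J(M_I))$.

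The error probability of user $i$ in the realized database is the random variable
$$\lambda_i=\Pr\{\psi(Z^n,\boldsymbol J)\ne(i,S_C(i),S_G(i))\mid W=i,A_1,\dots,A_{M_I}\}.$$
For a generic user we omit the index and write $S=(S_C,S_G)$ and $T=(J,S)$.

## 3. Problem Formulation and Main Results

**Definition 1.** Let $\Gamma>0$. A tuple $(R_I,R_C,R_G,R_J,R_L)\in\mathbb R_+^5$ is *$\Gamma$-achievable for every user* if, for each $\delta>0$ and all large $n$, some encoder and decoder satisfy
$$\mathbb E\big[\max_i\lambda_i\big]\le\delta,\tag{1}$$
$$\log M_I\ge n(R_I-\delta),\quad \log M_C\ge n(R_C-\delta),\quad H(S_G)\ge n(R_G-\delta),\tag{2}$$
$$\log M_J\le n(R_J+\delta),\qquad I(X^n;J)\le n(R_L+\delta),\tag{3}$$
$$I(S_C;S_G)\le n\Gamma,\qquad I(S_C,S_G;J)\le n\delta.\tag{4}$$
The set of these tuples, which is closed, is denoted by $\mathcal R^*(\Gamma)$.

The left side of (1) is the largest error probability when $W$ may depend on the records. Replacing it by $\max_i\mathbb E[\lambda_i]$ gives the region $\mathcal R(\Gamma)\supseteq\mathcal R^*(\Gamma)$ of [5]. Define the *total key rate*
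$$K=R_C+R_G-\Gamma',\qquad \Gamma'=\min\{\Gamma,R_C,R_G\}.$$
By [5, Theorem 1], $\mathcal R(\Gamma)$ consists of the tuples for which some $U$ with $Z-X-Y-U$ satisfies
$$K\le\Phi,\qquad R_J\ge I(Y;U)-\Phi+R_C,\qquad R_L\ge I(X;U)-\Phi,\tag{5}$$
where $\Phi=I(Z;U)-R_I$.

Our first result needs no assumption on the channels.

**Theorem 1.** Every tuple in $\mathcal R^*(\Gamma)$ satisfies $R_L\ge2R_I$ and $R_J\ge2R_I+R_C$.

To describe the region, we need a replacement for $I(Z;U)-R_I$.

**Definition 2.** A *test pair* is a distribution $\pi$ of $(Y,U)$, where $U$ has a finite alphabet. A *tilt* of $\pi$ is a channel $Q_{X|YU}$ with $Q(\cdot|y,u)\ll P_{X|Y}(\cdot|y)$ for all $y,u$. It induces the law $Q=\pi Q_{X|YU}P_{Z|X}$ and has *cost*
$$\Delta(Q)=D(Q_{X|YU}\|P_{X|Y}|\pi).$$
For $r\ge0$, let
$$\Phi_r(\pi)=\min_{Q:\,\Delta(Q)\le r}\min\big\{I_Q(Z;U)-r,\;\; I_Q(X;U)+\Delta(Q)-2r\big\}.\tag{6}$$

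Single-letter quantities without the subscript $Q$ refer to the zero-cost tilt $P_{X|Y}$. Let $\mathcal A(\Gamma)$ be the closure of the set of tuples in $\mathbb R_+^5$ that satisfy the following two conditions.

- **(A)** Some test pair with $\pi_Y=P_Y$ satisfies (5) with $\Phi=\Phi_{R_I}(\pi)$.
- **(B)** For every $q$ with $d(q)<R_I$, some test pair with $\pi_Y=q$ satisfies
$$\Phi_{R_I-d(q)}(\pi)\ge0,\qquad R_J\ge I(Y;U)-\Phi_{R_I-d(q)}(\pi)+R_C.$$

We call $P_{Z|X}$ *admissible* if at least one of the following holds.

- **(I)** The vectors $P_{Z|X}(\cdot|x)$, $x\in\mathcal X$, are linearly independent.
- **(II)** For every joint law of $(V,X)$ with $V-X-Z$, we have $I(V;Z)\le\frac12I(V;X)$.

Condition (I) holds for almost every channel with $|\mathcal Z|\ge|\mathcal X|$.

**Theorem 2.**

1. For arbitrary channels, if $(R_I,R_C,R_G,R_J,R_L)\in\mathcal R^*(\Gamma)$, then $(R_I,R_C,R_G,R_J,\log|\mathcal X|)\in\mathcal A(\Gamma)$.
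2. If $P_{Z|X}$ is admissible, then $\mathcal A(\Gamma)\subseteq\mathcal R^*(\Gamma)$. Hence the two sets have the same projection on $(R_I,R_C,R_G,R_J)$.
3. If $P_{Z|X}$ is admissible and $Y=X$, then $\mathcal R^*(\Gamma)=\mathcal A(\Gamma)$.

Both theorems are proved in Appendix A.

The formula has the following meaning. About $2^{nr}$ users have an enrolled sequence of type $q$, where $r=R_I-d(q)$. Among them, every noise pattern of cost less than $r$ occurs. The first term in (6) says that the index and the keys must be recoverable under all these patterns. The second term excludes *pairs* of users who can be mistaken for each other, and there are about $2^{2nr}$ pairs.

**Remark 1.** Only the error criterion has been strengthened, so our converses also apply under any stricter secrecy requirement. Secrecy in (4) is still an average, and it does not protect users of very rare types. This is why (B) asks for $\Phi\ge0$ rather than $\Phi\ge K$. When (B) holds with $K$ in place of $0$, our code masks the chosen keys of all users with high probability. This is the case in Sect. 4.2.

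**Remark 2.** Private randomness at the encoder does not evade the bound $R_L\ge2R_I$. Its proof is unchanged if a random seed is included in each record.

**Remark 3.** By Lemma 1 below, an alphabet for $U$ whose size depends only on $\xi$ and $|\mathcal Y|$ suffices to within any accuracy $\xi$ in $\Phi_r$.

## 4. Special Cases and Examples

### 4.1 Connections to Previous Results

When $R_I=0$, condition (B) is void and $\Phi_0(\pi)=I(Z;U)$. We thus recover the single-user region of [5].

Next we remove the storage and privacy constraints. Under the usual criterion, the identification capacity is $I(Y;Z)$ [1].

**Corollary 1.** If $P_{Z|X}$ is admissible, the largest $R_I$ in $\mathcal R^*(\Gamma)$ is
$$C^*=\min_{Q_{XY}}\max\Big\{D_Q,\ \min\Big\{d(Q_Y)+I_Q(Y;Z),\ \tfrac12\big(D_Q+d(Q_Y)+I_Q(X;Y)\big)\Big\}\Big\},\tag{7}$$
where $D_Q=D(Q_{XY}\|P_{XY})$ and $Q=Q_{XY}P_{Z|X}$.

*Proof:* A tilt that ignores $U$ is available for every test pair. By data processing, $U=Y$ therefore maximizes $\Phi_r$ for each $\pi_Y$. For this choice, $d(Q_Y)+\Delta(Q)=D_Q$. The requirement $\Phi\ge0$ says that the inner minimum in (7) is at least $R_I$ whenever $D_Q\le R_I$. This holds if $R_I<C^*$. If $R_I>C^*$, it fails at the minimizer in (7). ∎

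The sum-rate bound in [5] is $R_I+K\le I(Y;Z)$. The next result shows that, under noisy enrollment, the new boundary leaves this line with infinite slope.

**Corollary 2.** Suppose that $P_{XY}$ is strictly positive and $I(Y;Z)>0$. Let $c=\chi^2(P_XP_Y\|P_{XY})\log e$. For any $P_{Z|X}$, every tuple in $\mathcal R^*(\Gamma)$ satisfies
$$R_I+K\le\Big(1-\sqrt{R_I/c}\Big)^+I(Y;Z).$$

*Proof:* In (A), use the tilt $(1-t)P_{X|Y}+tP_X$ with $t=\min\{1,\sqrt{R_I/c}\}$. Since $D\le\chi^2\log e$, its cost is at most $ct^2\le R_I$. Convexity of mutual information in the channel gives $I_Q(Z;U)\le(1-t)I(Z;U)\le(1-t)I(Y;Z)$. Now apply Theorem 2(1). ∎

### 4.2 Examples of Binary Sources

Let $X$ be a uniform bit. Let the enrollment and identification channels be binary symmetric channels (BSCs) with crossover probabilities $p_E,p_D\in[0,\frac12)$. Then (I) holds. For given $R_I$ and $\gamma\in[0,\frac12]$, define
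$$\Psi(\gamma)=\min_{\substack{a\in[p_E,1/2]\\ D_b(a\|p_E)\le R_I}}\min\big\{1-H_b(\gamma*a*p_D)-R_I,\;\;1-H_b(\gamma*a)+D_b(a\|p_E)-2R_I\big\}.$$

**Theorem 3.** Every tuple in $\mathcal R^*(\Gamma)$ satisfies, for some $\gamma\in[0,\frac12]$,
$$K\le\Psi(\gamma),\quad R_J\ge1-H_b(\gamma)-\Psi(\gamma)+R_C,\quad R_L\ge1-H_b(\gamma*p_E)-\Psi(\gamma).\tag{8}$$
Conversely, (8) is sufficient if $\gamma=0$ or $p_E=0$. In particular, (8) is the exact region when $p_E=0$.

For any $p_E$, a rate $R_I$ is feasible if and only if $\Psi(0)\ge0$, and the largest total key rate is then $K=\Psi(0)$. At that key rate, the least storage and privacy-leakage rates are $1-K+R_C$ and $1-H_b(p_E)-K$.

*Proof of Achievability:* For any $q$, let $U$ be the output of a BSC$(\gamma)$ with input $Y\sim q$. Data processing gives $H(U)\ge1-d(q)$.

Take a tilt and put $a=Q\{X\ne Y\}$. Convexity gives $\Delta(Q)\ge D_b(a\|p_E)$. If $\gamma=0$ or $p_E=0$, then $Q\{X\ne U\}=\gamma*a$. Fano's inequality yields
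$$I_Q(X;U)\ge1-d(q)-H_b(\gamma*a),\qquad I_Q(Z;U)\ge1-d(q)-H_b(\gamma*a*p_D).$$
Moving $a$ to the nearest point of $[p_E,\frac12]$ increases neither these bounds nor $D_b(a\|p_E)$. Hence $\Phi_{R_I-d(q)}(\pi)\ge\Psi(\gamma)$.

Also $I(Y;U)\le1-H_b(\gamma)$, and $I(X;U)=1-H_b(\gamma*p_E)$ when $q=P_Y$. Thus (A) and (B) hold, and Theorem 2(2) applies.

*Proof of Converse:* The case $R_I=0$ is [5, Theorem 2], so let $R_I>0$. We use Lemma 3 and (9)–(11) from Appendix A. We also use Mrs. Gerber's Lemma (MGL) [19]: if a binary vector has conditional entropy $nH_b(\gamma)$, its output through a BSC$(p)$ has conditional entropy at least $nH_b(\gamma*p)$.

As in [5], define $\gamma_n\in[0,\frac12]$ by $H(X^n|T)=nH_b(\gamma_n*p_E)$. MGL gives $H(Y^n|T)\le nH_b(\gamma_n)$. Pass to a subsequence on which $\gamma_n\to\gamma$ and $H(S|J)/n\to\kappa$. By (9)–(11), the inequalities (8) hold with $\kappa$ in place of $\Psi(\gamma)$. It remains to show that $\kappa\le\Psi(\gamma)$.

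Take $a\in[p_E,\frac12]$ with $D_b(a\|p_E)<R_I$. Let $\nu$ be the law of a record in which $X^n$ is obtained from the uniform $Y^n$ through a BSC$(a)$. This channel is a BSC$(p_E)$ followed by another BSC. MGL therefore gives
$$H_\nu(X^n|T)\ge nH_b(\gamma_n*a),\qquad H_\nu(Z^n|T)\ge nH_b(\gamma_n*a*p_D).$$
Lemma 3 with $d=0$ and $\Delta=D_b(a\|p_E)$ bounds $\kappa$ by both terms in $\Psi(\gamma)$. Continuity in $a$ covers the case $D_b(a\|p_E)=R_I$.

Finally, $\Psi$ is nonincreasing. If $\Psi(0)\ge0$, its minimizer satisfies $a<\frac12$, so $\Psi(\gamma)<\Psi(0)$ for all $\gamma>0$. Thus $K=\Psi(0)$ forces $\gamma=0$ in (8). ∎

For $p_E=p_D=0$, the region is $2R_I+K\le1$, $R_J\ge2R_I+R_C$, $R_L\ge2R_I$. Both bounds of Theorem 1 are therefore attained. The region of [5] has $R_I$ in place of $2R_I$.

For the parameters $p_E=0.03$ and $p_D=0.1$ used in [5], we obtain the following values in bits per symbol.

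| | Criterion of [5] | Every user |
|---|---|---|
| Largest $K$ at $R_I=0$ | 0.459 | 0.459 |
| Largest $K$ at $R_I=0.01$ | 0.449 | 0.401 |
| Largest $R_I$ | 0.459 | 0.221 |

## 5. Conclusion and Future Work

The region of [5] cannot in general be retained when every enrolled user must be recognized. Atypical enrollments and confusable pairs both reduce it. For admissible identification channels, (6) accounts exactly for the loss in the identification, key, and storage rates, and also for the loss in privacy when enrollment is noiseless.

We have not determined the least privacy leakage under general noisy enrollment, and we do not know whether the third inequality in (A) is necessary there. For channels satisfying neither (I) nor (II), we have only converse bounds. Gaussian sources are also left open.

## Appendix A: Proof of Theorems 1 and 2

If $R_I=0$, one user suffices, and for one user the two error criteria coincide. Both theorems then follow from [5, Theorem 1]. We therefore assume $R_I>0$. The three lemmas below are proved in Appendix B.

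**Lemma 1.** For each $\xi>0$, there are a finite set $\mathcal U$ and a map $\varphi$ from the distributions on $\mathcal Y$ to $\mathcal U$ with the following property. For any test pair $(Y,V)\sim\pi$, the variable $U=\varphi(P_{Y|V}(\cdot|V))$ satisfies $I(Y;V|U)\le\xi$. Moreover, the law $\pi'$ of $(Y,U)$ satisfies $\Phi_r(\pi')\ge\Phi_r(\pi)-\xi$ for all $r\ge0$.

### A. Converse Part

Fix a sequence of codes satisfying (1)–(4) with $\delta=\delta_n\to0$. Since $S_C$ is decoded with probability at least $\frac12$, we have $M_C\le2M_J|\mathcal Z|^n$. Thus $S$, which is a function of $(Y^n,S_C)$, takes $2^{O(n)}$ values.

By (2) and (4), $H(S)\ge n\max\{R_C,R_G,R_C+R_G-\Gamma\}-o(n)$, and this maximum equals $K$. Also, $T$ is a function of $(Y^n,S_C)$ that contains $S_C$. Hence
$$H(S|J)\ge nK-o(n),\tag{9}$$
$$\log M_J\ge H(T)-H(S|J)=H(Y^n,S_C)-H(Y^n|T)-H(S|J),\tag{10}$$
$$I(X^n;J)\ge I(X^n;T)-H(S|J).\tag{11}$$
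Inequality (10) holds for any law of $(Y^n,S_C)$.

Let $\omega\ll\mu\times\mu$ be a law of two records, with marginals $\omega_1$ and $\omega_2$. To *plant* $\omega$ means the following experiment. Choose distinct indexes $(W,W')$ uniformly, draw $(A_W,A_{W'})\sim\omega$, and draw all other records independently from $\mu$. User $W$ then asks to be identified.

**Lemma 2.** Let $M_I\ge2$ and $L\le M_I$. Let $\mathcal G$ be the set of pairs $(a,a')$ with
$$\omega_1(a)\le L\mu(a),\qquad \omega_2(a')\le L\mu(a'),\qquad \omega(a,a')\le L^2\mu(a)\mu(a').$$
When $\omega$ is planted,
$$\Pr\{\text{error},\ (A_W,A_{W'})\in\mathcal G\}\le\delta_n+\sqrt{6L/(M_I-1)}.$$

**Lemma 3.** Fix $d,\Delta\ge0$ with $d+\Delta<R_I$, and put $r=R_I-d$. For each $n$, let $\nu\ll\mu$ be a law of one record such that

- $\nu(y^n,s_C)\le2^{nd+o(n)}\mu(y^n,s_C)$ for all $(y^n,s_C)$, and
- $\log(\nu(A)/\mu(A))\le n(d+\Delta)+o(n)$ with $\nu$-probability tending to one.

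Then, under $\nu$,
$$I(X^n;J)\ge n(2r-\Delta)-o(n),\tag{12}$$
$$I(X^n;T)\ge n(2r-\Delta)+H(S|J)-o(n),\tag{13}$$
$$I(Z^n;T)\ge nr+H(S|J)-o(n).\tag{14}$$

*Analysis of Privacy-Leakage Rate:* Taking $\nu=\mu$ and $d=\Delta=0$ in (12) gives $R_L\ge2R_I$.

*Choice of the Test Pair:* Fix $\theta\in(0,R_I)$ and a distribution $q$ with $r:=R_I-d(q)>\theta$. Put $K_q=K$ if $q=P_Y$, and $K_q=0$ otherwise.

Apply the encoder to $Y^n\sim q^n$ and an independent uniform $S_C$. With $\varphi$ from Lemma 1 for $\xi=\theta$, define
$$U_t=\varphi\big(P_{Y_t|T,Y^{t-1}}(\cdot|T,Y^{t-1})\big).$$
Let $\ell$ be an independent uniform index in $[1:n]$, and put $V=(\ell,T,Y^{\ell-1})$. Then $U_\ell$ is a function of $V$, and
$$H(Y_\ell|U_\ell)\le H(Y_\ell|V)+\theta=\tfrac1nH(Y^n|T)+\theta.\tag{15}$$

A tilt must respect its cost with high probability, and not merely on average. We therefore condition on the joint type $\hat\pi$ of $(Y^n,U^n)$, which is a function of $(Y^n,S_C)$. For each possible value $\pi$ of $\hat\pi$, put
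$$k(\pi)=\tfrac1nH(S|J,\hat\pi=\pi),\qquad f(\pi)=H_\pi(Y|U)-\tfrac1nH(Y^n|T,\hat\pi=\pi).$$
Given $\hat\pi=\pi$, the pair $(Y_\ell,U_\ell)$ has law $\pi$. Hence $f(\pi)=I(Y_\ell;V|U_\ell,\hat\pi=\pi)$.

Since $H(\hat\pi)=O(\log n)$, (15) gives $\mathbb Ef(\hat\pi)\le\theta+o(1)$. Likewise $\mathbb Ek(\hat\pi)\ge K_q-o(1)$, where we use (9) if $q=P_Y$.

Both $k$ and $f$ are bounded. With probability $1-o(1)$, the value $\pi$ of $\hat\pi$ satisfies
$$\|\pi_Y-q\|\le n^{-1/4},\qquad\Pr\{\hat\pi=\pi\}\ge2^{-\sqrt n}.\tag{16}$$
We may therefore choose $\pi_n$ satisfying (16) such that, along a subsequence,
$$\pi_n\to\pi,\qquad\pi_Y=q,\qquad k(\pi_n)-f(\pi_n)\to\kappa\ge K_q-\theta.\tag{17}$$

*Analysis of Identification and Key Rates:* Fix a tilt $Q$ of $\pi$ with $\Delta(Q)<r$. Define $\nu$ as follows. Draw $(Y^n,S_C)$ from the law above, conditioned on $\hat\pi=\pi_n$. Then draw the symbols $X_t\sim Q(\cdot|Y_t,U_t)$ conditionally independently.

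By (16), the first hypothesis of Lemma 3 holds with $d=d(q)$. The sum
$$\sum_t\log\frac{Q(X_t|Y_t,U_t)}{P_{X|Y}(X_t|Y_t)}$$
has bounded, conditionally independent terms. Its conditional mean is $n\Delta(Q)+o(n)$, because the joint type of $(Y^n,U^n)$ is fixed. Chebyshev's inequality gives the second hypothesis with $\Delta=\Delta(Q)$.

Under $\nu$,
$$\begin{aligned}I(Z^n;T)&\le nH(Z_\ell)-\sum_tH(Z_t|T,Y^{t-1},Z^{t-1})\\&\overset{\rm(a)}=nI(Z_\ell;V)\\&=nI(Z_\ell;U_\ell)+nI(Z_\ell;V|U_\ell)\\&\overset{\rm(b)}\le nI_Q(Z;U)+nf(\pi_n)+o(n),\end{aligned}$$
where

(a) holds because $(T,Y^{t-1})$ determines $U^{t-1}$, and $Z^{t-1}$ is produced from $(Y^{t-1},U^{t-1})$ by independent noise;

(b) follows from the Markov chain $V-(Y_\ell,U_\ell)-Z_\ell$ and from $\pi_n\to\pi$.

The same bound holds with $X$ in place of $Z$. Since $H_\nu(S|J)=nk(\pi_n)$, (13) and (14) give
$$I_Q(Z;U)\ge r+\kappa,\qquad I_Q(X;U)+\Delta(Q)\ge2r+\kappa.$$
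This is true for every tilt of cost less than $r$. Therefore
$$\Phi_{r-\theta}(\pi)\ge\kappa+\theta\ge K_q.\tag{18}$$

*Analysis of Storage Rate:* Given $\hat\pi=\pi_n$, every value of $(Y^n,S_C)$ has probability at most $2^{-nH(q)+o(n)}/M_C$, by (16). Applying (10) to this conditional law yields
$$R_J\ge I_\pi(Y;U)+R_C-\kappa\ge I_\pi(Y;U)+R_C-\Phi_{r-\theta}(\pi).\tag{19}$$
By (18) and (19), the tuple $(R_I-\theta,R_C,R_G,R_J,\log|\mathcal X|)$ satisfies (A) and (B). Letting $\theta\downarrow0$ proves Theorem 2(1).

The zero-cost tilt shows that $\Phi_{R_I}(\pi)\le I(X;U)-2R_I\le I(Y;U)-2R_I$. Hence (A) implies $R_J\ge2R_I+R_C$, which completes the proof of Theorem 1.

*Noiseless Enrollment:* Let $Y=X$, so that only the zero-cost tilt exists. Under $\mu$, let $\pi$ be the law of $(X_\ell,U)$ with $U=(\ell,T,X^{\ell-1})$. Then
$$I(X^n;T)=nI(X;U),\qquad I(Z^n;T)\le nI(Z;U).$$
Lemma 3 with $\nu=\mu$ gives $\Phi_{R_I}(\pi)\ge H(S|J)/n-o(1)$. Also $\Phi_{R_I-\theta}(\pi)\ge\Phi_{R_I}(\pi)+\theta$.

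By (9)–(11), the tuple $(R_I-\theta,R_C,R_G,R_J,R_L)$ thus satisfies (A) when $n$ is large. It satisfies (B) by (18) and (19). Letting $\theta\downarrow0$ proves the converse in Theorem 2(3). ∎

### B. Direct Part (Achievability)

Take a tuple satisfying (A) and (B), and assume that $P_{Z|X}$ is admissible. We ignore integer rounding, except that the number of shared key bits is rounded down. All $o(\cdot)$ terms below are uniform over types.

**Parameter Settings:** Fix $\theta\in(0,R_I)$, and put $\epsilon=\theta/8$, $M_I=2^{n(R_I-\theta)}$, and $M_C=2^{nR_C}$. For a type $\tau$ on $\mathcal Y$, let
$$r_\tau=R_I-\theta-d(\tau).$$
Call $\tau$ *active* if $r_\tau\ge-\epsilon$, and *typical* if $\|\tau-P_Y\|\le n^{-1/4}$. Typical types are active for large $n$.

For each active $\tau$, take the test pair from (A) if $\tau$ is typical, and from (B) with $q=\tau$ otherwise. Let $\kappa_\tau\ge0$ be the corresponding value of $\Phi$.

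Reduce the alphabet of this pair by Lemma 1 with $\xi=\theta/4$. This increases neither $I(Y;U)$ nor $I(X;U)$. Then replace the pair by a joint type $\pi_\tau$ with marginal $\tau$ at distance $O(n^{-1/4})$. Write $I_\tau=I_{\pi_\tau}(Y;U)$.

The alphabet of $U$ is now fixed, so costs and mutual informations are uniformly continuous in $(\pi,Q_{X|YU})$. For large $n$, every tilt of $\pi_\tau$ with $\Delta(Q)\le r_\tau+\epsilon$ therefore satisfies
$$I_Q(Z;U)\ge r_\tau+\kappa_\tau+\tfrac\theta2,\qquad I_Q(X;U)+\Delta(Q)\ge2r_\tau+\kappa_\tau+\tfrac\theta2.\tag{20}$$
The zero-cost tilt in (20), and the storage conditions in (A) and (B), give
$$I_\tau\ge\kappa_\tau+\max\{r_\tau,2r_\tau\}+\tfrac\theta2,\qquad I_\tau-\kappa_\tau+R_C\le R_J+\epsilon.\tag{21}$$
For typical $\tau$, we have $\kappa_\tau=\bar\kappa\ge K$ and $\pi_\tau\to\bar\pi$, where $\bar\pi_Y=P_Y$ and $I_{\bar\pi}(X;U)-\bar\kappa\le R_L$.

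Let $\mathcal Q_\tau$ be the set of joint types of $(X,Y,U)$ that extend $\pi_\tau$ and have cost at most $r_\tau+\epsilon$.

**Codebook Generation:** For each active $\tau$, draw codewords $u_\tau(m,s)$ independently and uniformly from the type class of the $U$-marginal of $\pi_\tau$. The indexes range over
$$m\in[1:2^{n(I_\tau-\kappa_\tau+\epsilon)}],\qquad s\in\{0,1\}^{n\kappa_\tau}.$$
We call $(\tau,m)$ a *bin*.

**Encoding (Enrollment):** If $y^n$ has active type $\tau$, choose the first $(m,s)$ for which $(y^n,u_\tau(m,s))$ has joint type $\pi_\tau$. If $\kappa_\tau\ge K$, let $s'$ be the first $nR_C$ bits of $s$, and let $s''$ be the next $n(R_G-\Gamma')$ bits. Otherwise, let $s'$ and $s''$ be all-zero strings. For an inactive type, use $m=1$ and all-zero strings. Output
$$J=(\tau,m,S_C\oplus s'),\qquad S_G=(\text{first }\lfloor n\Gamma'\rfloor\text{ bits of }S_C,\ s'').$$
The indexes of user $i$ are denoted by $(\tau_i,m_i,s_i)$.

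**Decoding (Identification):** Put $\zeta=n^{-1/4}$. Say that $(u^n,z^n)$ *matches* $Q$ if its joint type is within $\zeta$ of $Q_{UZ}$. Assign to $Q\in\mathcal Q_\tau$ the score
$$\sigma(Q)=\begin{cases}\Delta(Q)-I_Q(X;U)+\kappa_\tau&\text{in case (I)},\\-r_\tau&\text{in case (II)}.\end{cases}$$
If both (I) and (II) hold, use case (I) throughout.

The decoder lists all triples $(j,s,Q)$ such that $\tau_j$ is active, $Q\in\mathcal Q_{\tau_j}$, and $(u_{\tau_j}(m_j,s),z^n)$ matches $Q$. It selects a triple of least score and outputs $j$, together with the keys determined by $s$ and $J(j)$.

**Evaluations of Performance:** We treat separately the codewords that are close to a user's source sequence and those that are not.

Call $(x^n,u^n)$ *$Q$-close* if its joint type, passed through $P_{Z|X}$, is within $2\zeta$ of $Q_{UZ}$. Let $w_\tau(x^n,u^n)$ be the probability, given input $x^n$, that $(u^n,Z^n)$ matches some $Q\in\mathcal Q_\tau$ for which $(x^n,u^n)$ is not $Q$-close.

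By Hoeffding's inequality, for large $n$, the joint type of $(u^n,Z^n)$ is within $\zeta$ of its mean except with probability $n^{-7}$. Hence $w_\tau\le n^{-7}$. Counting types for each fixed $z^n$ and using (20), we find that a random codeword $U^n$ of the codebook for $\tau$ satisfies
$$\mathbb E\,w_\tau(x^n,U^n)\le2^{-n(r_\tau+\kappa_\tau+\theta/2-o(1))}.\tag{22}$$

We use the following form of the Chernoff bound. If independent variables lie in $[0,\beta]$ and $t$ is at least six times the mean of their sum, then the sum exceeds $t$ with probability at most $2^{-t/\beta}$.

*Analysis of the Codebook:* With probability $1-o(1)$, the codebook has the following properties for all active $\tau$.

- **(C1)** Every $y^n$ of type $\tau$ has a codeword of joint type $\pi_\tau$ with it.
- **(C2)** For all $x^n$ and $m$, $\ \sum_sw_\tau(x^n,u_\tau(m,s))\le n^{-4}$.
- **(C3)** For all $x^n$, $\ \sum_{m,s}w_\tau(x^n,u_\tau(m,s))\le2^{n(I_\tau-r_\tau-\kappa_\tau-\theta/4)}$.

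Indeed, (C1) fails for a given $y^n$ with probability at most $\exp(-2^{n\epsilon-o(n)})$. By (22), the mean of each sum in (C2) and (C3) is smaller than its threshold by an exponential factor. The threshold in (C3) is at least one by (21). Each of these $2^{O(n)}$ inequalities thus fails with probability at most $2^{-n^3}$. All events below are intersected with (C1)–(C3).

*Analysis of Error Probability:* At most $2^{nH_{\pi_\tau}(Y|U)}$ sequences $y^n$ are mapped to any one codeword. Consequently,
$$\Pr\{(\tau_i,m_i,s_i)=(\tau,m,s)\}\le2^{-n(I_\tau+d(\tau))},\qquad\Pr\{(\tau_i,m_i)=(\tau,m)\}\le2^{-n(I_\tau+d(\tau)-\kappa_\tau)}.\tag{23}$$
Let $Q_i$ be the joint type of $X_i^n$, $Y_i^n$, and the codeword of user $i$. Define
$$b_j(x^n)=\sum_sw_{\tau_j}(x^n,u_{\tau_j}(m_j,s)),$$
with $b_j=0$ if $\tau_j$ is inactive. Consider the following events.

- $\mathcal E_1$: For some $i$, $\tau_i$ is inactive or $Q_i\notin\mathcal Q_{\tau_i}$.
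- $\mathcal E_2$: Two users occupy the same bin of an active type.
- $\mathcal E_3$: For some $x^n$, $\sum_jb_j(x^n)>1/n$.
- $\mathcal E_4$: There are $i$, $(j,s)\ne(i,s_i)$, and $Q'\in\mathcal Q_{\tau_j}$ such that $\sigma(Q')\le\sigma(Q_i)$ and $(X_i^n,u_{\tau_j}(m_j,s))$ is $Q'$-close.

Suppose that none of them occurs. When user $i$ is presented, $(i,s_i,Q_i)$ is listed except with probability $n^{-7}$. Any wrong triple with no larger score is not close, so the probability that such a triple is listed is at most $\sum_jb_j(X_i^n)$. Thus
$$\max_i\lambda_i\le n^{-7}+1/n.$$
It remains to show that the four events are unlikely.

For $\mathcal E_1$, a user has $(\tau_i,Q_i)=(\tau,Q)$ with probability at most $2^{-n(d(\tau)+\Delta(Q))}$. An inactive type $\tau$ has probability at most $2^{-nd(\tau)}$. A union bound over users and types gives $\Pr\{\mathcal E_1\}\le2^{-n\epsilon+o(n)}$.

For $\mathcal E_2$, (23) and (21) bound the expected number of such pairs by
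$$\sum_\tau2^{n(2r_\tau+\kappa_\tau-I_\tau)}\le2^{-n\theta/2+o(n)}.$$

For $\mathcal E_3$, fix the codebook and $x^n$. The variables $b_j(x^n)$ are independent, and they lie in $[0,n^{-4}]$ by (C2). By (23) and (C3), their sum has mean at most $2^{-n\theta/4+o(n)}$. Hence $\Pr\{\mathcal E_3\}\le|\mathcal X|^n2^{-n^3}$.

For $\mathcal E_4$, we may exclude $\mathcal E_1$ and $\mathcal E_2$. The true and competing codewords then have different indexes. Fix $Q\in\mathcal Q_\tau$ and $Q'\in\mathcal Q_{\tau'}$ with $\sigma(Q')\le\sigma(Q)$. Abbreviate their parameters by $r,\kappa,\Delta$ and $r',\kappa',\Delta'$.

If $(x^n,u^n)$ is $Q'$-close, its empirical mutual information is at least $h'-o(1)$, where
$$h'=\begin{cases}I_{Q'}(X;U)&\text{in case (I)},\\2I_{Q'}(Z;U)&\text{in case (II)}.\end{cases}$$
In case (I), this holds because the linear map $Q_{XU}\mapsto Q_{UZ}$ is injective, so the joint type is within $O(\zeta)$ of $Q'_{XU}$. In case (II), it is the assumed contraction. A random codeword is therefore $Q'$-close to a fixed $x^n$ with probability at most $2^{-nh'+o(n)}$.

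We claim that
$$\Delta+h'-\kappa'\ge r+r'+\theta/2.\tag{24}$$
In case (I), put $h=I_Q(X;U)$. The comparison of scores says that $\Delta+h'-\kappa'\ge\Delta'+h-\kappa$. Hence $\Delta+h'-\kappa'$ is at least the average of $\Delta+h-\kappa$ and $\Delta'+h'-\kappa'$, and (20) gives (24). In case (II), the comparison says that $r'\ge r$, while (20) gives $h'\ge2r'+2\kappa'+\theta$. Again (24) follows.

Now let $p_Q(x^n,u^n)$ be the sum of $P_{XY}^n(x^n,y^n)$ over those $y^n$ for which $(x^n,y^n,u^n)$ has type $Q$. It bounds the probability that a user has source sequence $x^n$, joint type $Q$, and a specified codeword whose value is $u^n$. It depends on no other codeword, and
$$\sum_{x^n}p_Q(x^n,u^n)\le2^{-n(I_\tau+d(\tau)+\Delta)}.$$

Sum over the users $i\ne j$ and over the two distinct codeword indexes. Use (23) for the bin of $j$, and average over the competing codeword. The expected number of occurrences of $\mathcal E_4$ of this kind is at most
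$$\begin{aligned}&M_I^2\cdot2^{n(I_\tau+\epsilon)}2^{-n(I_\tau+d(\tau)+\Delta)}\cdot2^{n(I_{\tau'}+\epsilon)}2^{-n(I_{\tau'}+d(\tau')-\kappa')}\cdot2^{-nh'+o(n)}\\&\qquad=2^{n(r+r'-\Delta+\kappa'-h'+2\epsilon)+o(n)}.\end{aligned}\tag{25}$$
For $j=i$, the competitor is one of the $2^{n\kappa'}$ codewords in the user's own bin, and the same calculation gives
$$2^{n(r-\Delta+\kappa'-h'+\epsilon)+o(n)}.$$
This is also bounded by (25), since $r'\ge-\epsilon$. By (24), the bound (25) is at most $2^{-n\theta/4+o(n)}$. There are polynomially many pairs $(Q,Q')$, so $\Pr\{\mathcal E_4\setminus(\mathcal E_1\cup\mathcal E_2)\}\to0$.

Hence some codebook satisfying (C1) has $\mathbb E[\max_i\lambda_i]\to0$. It also recovers the index $s_i$ with probability tending to one. Fix such a codebook.

*Analysis of Key Rates and Secrecy:* In the rest of the proof, $\tau,m,s$ denote the random indexes of one user. The type is typical with probability $1-o(1)$.

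Given a typical type, each of the $2^{n(I_\tau+\epsilon)}$ values of $(m,s)$ has probability at most $2^{-nI_\tau+o(n)}$. Any specified $b$ bits of $s$ therefore have entropy at least $b-n\epsilon-o(n)$ given $m$ and that type. Thus
$$H(s',s''|\tau,m)\ge n(K-\epsilon)-o(n),\qquad H(s|\tau,m)\ge n(\bar\kappa-\epsilon)-o(n).\tag{26}$$
The string $S_C\oplus s'$ is independent of $(X^n,Y^n)$, so $H(S|J)=H(s',s''|\tau,m)$. Since $H(S)\le nK+O(1)$, it follows that
$$I(S;J)\le n\epsilon+o(n),\qquad H(S_G)\ge H(S)-n(R_C-\Gamma')-O(1)\ge n(R_G-\epsilon)-o(n).$$
Moreover, $s''$ is independent of $S_C$. Hence $I(S_C;S_G)=\lfloor n\Gamma'\rfloor\le n\Gamma$.

*Analysis of Storage Rate:* By (21), $\log M_J\le n(R_J+2\epsilon)+O(\log n)$.

*Analysis of Privacy-Leakage Rate:* Put $B=(\tau,m,s)$. With single-letter quantities evaluated under $\bar\pi$,
$$\begin{aligned}I(X^n;J)&=I(X^n;B)-H(s|\tau,m)+H(s|\tau,m,X^n)\\&\overset{\rm(c)}\le H(B)-nH(Y|X)+H(Y^n|X^n,B)-n(\bar\kappa-\epsilon)+o(n)\\&\overset{\rm(d)}\le n\big(I(Y;U)-H(Y|X)+H(Y|X,U)-\bar\kappa+2\epsilon\big)+o(n)\\&=n\big(I(X;U)-\bar\kappa+2\epsilon\big)+o(n)\\&\le n(R_L+2\epsilon)+o(n),\end{aligned}$$
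where

(c) uses (26), the fact that $B$ is a function of $Y^n$, and Fano's inequality for the recovery of $s$;

(d) follows by counting sequences, because the joint type of $X^n$, $Y^n$, and the codeword tends to $\bar\pi P_{X|Y}$ in probability.

Taking $\theta<\delta$ gives (1)–(4) for all large $n$. Since $\mathcal R^*(\Gamma)$ is closed, it contains $\mathcal A(\Gamma)$. ∎

## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1:* Partition the simplex into finitely many convex cells, on each of which entropy varies by at most $\xi$. Let $\varphi$ name the cell. The law $P_{Y|U=u}$ is an average of points in cell $u$, so it lies in that cell. Hence $H(Y|U)-H(Y|V)\le\xi$.

A tilt of $\pi'$ is also a tilt of $\pi$, with the same cost. Under it, $V-(Y,U)-(X,Z)$ is a Markov chain. Therefore
$$I_Q(Z;V)\le I_Q(Z;U)+I(Y;V|U)\le I_Q(Z;U)+\xi,$$
and likewise for $X$. This proves the bound on $\Phi_r$. ∎

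*Proof of Lemma 2:* Write $M=M_I$ and $\Lambda=\max_i\lambda_i$. Define
$$g(a,a')=\frac{\omega(a,a')}{\mu(a)\mu(a')}\mathbf 1_{\mathcal G}(a,a'),\qquad G=\frac1{M(M-1)}\sum_{i\ne j}g(A_i,A_j).$$
All expectations are taken for i.i.d. records. The probability to be bounded equals
$$\frac1{M(M-1)}\sum_{i\ne j}\mathbb E[g(A_i,A_j)\lambda_i]\le\mathbb E[G\Lambda]\le\mathbb E[G]\,\mathbb E[\Lambda]+\sqrt{\operatorname{Var}G}.$$
We have $\mathbb Eg\le1$ and $g\le L^2$. The conditional mean of $g$ given either argument is at most $L$.

Two terms of $G$ therefore have covariance at most $L$ if they share one index, and at most $L^2$ if they share both. Otherwise they are independent. Hence
$$\operatorname{Var}G\le\frac{4(M-2)L+2L^2}{M(M-1)}\le\frac{6L}{M-1}.\qquad∎$$

*Proof of Lemma 3:* The first hypothesis implies
$$\nu_J\le2^{nd+o(n)}\mu_J,\qquad D(\nu_J\|\mu_J)\le nd+o(n).\tag{27}$$

We begin with (14). Plant $\nu\times\mu$, and apply Lemma 2 with $L=2^{n\rho}$, where $d+\Delta<\rho<R_I$. The set $\mathcal G$ has probability $1-o(1)$, so the error probability tends to zero.

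The index $W$ and the other users' helper data are independent of the planted user's record and measurement. Fano's inequality and data processing thus give
$$H_\nu(S|J,X^n)\le H_\nu(S|J,Z^n)=o(n).\tag{28}$$

Compare the planted law of $(W,\boldsymbol J,Z^n)$ with the law under which $W$, $\boldsymbol J\sim\mu_J^{M_I}$, and $Z^n\sim\nu_{Z^n}$ are independent. Their divergence is $I_\nu(Z^n;J)+D(\nu_J\|\mu_J)$. The decoder outputs $W$ with probability $1-o(1)$ under the first law, and with probability at most $1/M_I$ under the second.

Data processing shows that the divergence is at least $(1-o(1))\log M_I-1$. By (27), $I_\nu(Z^n;J)\ge nr-o(n)$. Together with (28), this proves (14). By (28), inequality (13) will likewise follow from (12).

Suppose that (12) fails. Then, for some $\alpha>0$ and infinitely many $n$,
$$I_\nu(X^n;J)\le n(2r-\Delta-4\alpha).$$
Decrease $\alpha$ if necessary, so that $d+\Delta<R_I-\alpha$. Define
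$$\iota(x^n,j)=\log\frac{\nu(j|x^n)}{\mu_J(j)},\qquad b=2R_I-d-\Delta-3\alpha.$$
Nonnegativity of mutual information implies $b\ge\alpha$. By (27), $\mathbb E_\nu\iota\le n(b-\alpha)+o(n)$. The negative part of $\iota$ has mean at most one, since $-t\log t\le1$ on $[0,1]$. Markov's inequality now gives, for large $n$,
$$\nu\{\iota(X^n,J)\le nb\}\ge\eta:=\alpha/(2b)>0.\tag{29}$$

Construct a law $\omega$ of two records in three steps. Draw $A\sim\nu$, with source sequence $X^n$ and helper data $J$. Draw $J'\sim\nu(\cdot|X^n)$, conditionally independently of $A$. Finally, draw $A'$ from $\mu$ conditioned on its helper data being $J'$. Then
$$\frac{\omega(A,A')}{\mu(A)\mu(A')}=\frac{\nu(A)}{\mu(A)}\,2^{\iota(X^n,J')},\qquad\frac{\omega_2(A')}{\mu(A')}=\frac{\nu_J(J')}{\mu_J(J')}.\tag{30}$$

Let $\mathcal B$ be the event that both $\iota(X^n,J)$ and $\iota(X^n,J')$ are at most $nb$. Given $X^n$, the variables $J$ and $J'$ are i.i.d. By (29) and Jensen's inequality, $\Pr\{\mathcal B\}\ge\eta^2$.

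Take $L=2^{n(R_I-\alpha)}$. On $\mathcal B$, apart from an event of probability $o(1)$, the first ratio in (30) is at most $2^{n(2R_I-3\alpha)+o(n)}\le L^2$. The two marginal ratios are at most $L$ with probability $1-o(1)$, by the second hypothesis and (27). Hence, when $\omega$ is planted, Lemma 2 gives
$$\Pr\{\text{error},\mathcal B\}\to0.$$

On the other hand, the law of $(X_W^n,Z^n,\boldsymbol J,W,W')$ is unchanged when the last two entries are exchanged, and $\mathcal B$ is symmetric in those entries. On $\mathcal B$, the decoder is therefore as likely to output $W'$ as to output $W$. Thus $\Pr\{\text{error},\mathcal B\}\ge\eta^2/2$, which is a contradiction. ∎
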